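\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}\,}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Data processing bounds for the Holevo quantity via the Chebyshev radius of a channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $r_\Phi$ be the Chebyshev radius of the output set of a quantum channel $\Phi$ in the trace distance. We prove that $\chi(\Phi(\mu))\leq r_\Phi(\chi(\mu)+1)$ for every input ensemble $\mu$ with finite Holevo quantity $\chi(\mu)$, measured in nats. The inequality holds in finite and infinite dimensions, and the constant $1$ cannot be decreased. So, at the price of at most $r_\Phi$ nats, the radius can replace the diameter in the strong data processing inequality for the Holevo quantity. For ensembles of commuting states and channels of radius at most $r$ we find the optimal additive term, which is $-(1-r)\log(1-r)$.

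We derive upper bounds for the Holevo capacity in terms of $r_\Phi$ and of the input dimension or the input energy. We also prove a version of the main inequality for the quantum mutual information, with the radius measured in the diamond norm and with $4$ in place of $1$.
\end{abstract}

\section{Introduction and preliminaries}

The Holevo quantity of an ensemble $\mu=\{p_i,\rho_i\}$ of quantum states is
$$
\chi(\mu)\doteq\sum_i p_iH(\rho_i\|\bar\rho),\qquad \bar\rho=\sum_ip_i\rho_i,
$$
where $H(\cdot\|\cdot)$ is the relative entropy. It does not increase when a channel $\Phi:A\to B$ transforms $\mu$ into $\Phi(\mu)=\{p_i,\Phi(\rho_i)\}$, and it must decrease substantially if all outputs of $\Phi$ are close together. Two natural measures of this closeness are the diameter and the Chebyshev radius of the output set,
$$
\upsilon_\Phi\doteq\tfrac12\sup_{\rho,\tau}\|\Phi(\rho)-\Phi(\tau)\|_1,\qquad
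r_\Phi\doteq\tfrac12\inf_{\sigma}\sup_{\rho}\|\Phi(\rho)-\sigma\|_1,
$$
where $\rho,\tau$ are states of $A$ and $\sigma$ is a state of $B$. They satisfy $r_\Phi\leq\upsilon_\Phi\leq2r_\Phi$.

For a single ensemble both measures have been used. Audenaert \cite{Aud} proved that $\chi(\mu)\leq\upsilon_{\rm m}S(\{p_i\})$, where $\upsilon_{\rm m}$ is the diameter of the set $\{\rho_i\}$ and $S$ is the Shannon entropy. Shirokov \cite{Sh} showed that the radius $\varepsilon_{\rm m}$ of this set can be used instead if a bounded term is added, and he obtained a similar estimate for the Holevo capacity:
\begin{equation}\label{Sh-b}
\chi(\mu)\leq\varepsilon_{\rm m}S(\{p_i\})+g(\varepsilon_{\rm m}),\qquad
C_\chi(\Phi)\leq r_\Phi\log d_B+g(r_\Phi).
\end{equation}
Here $g(x)=(1+x)\log(1+x)-x\log x$ and $d_B$ is the output dimension. When distances are measured from the average state, $g$ can be replaced by the binary entropy \cite{Sh25}.

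For the relation between input and output information, the known estimate uses the diameter. Hirche and Tomamichel \cite{HT}, extending the classical theorem of \cite{CIR}, proved that a channel contracts the relative entropy by the factor $\upsilon_\Phi$. Hence
\begin{equation}\label{HT-b}
\chi(\Phi(\mu))\leq\upsilon_\Phi\,\chi(\mu).
\end{equation}
Audenaert's bound is the case of orthogonal input states.

In this paper we ask whether Shirokov's bounds also come from a data processing inequality: \emph{can $\upsilon_\Phi$ in (\ref{HT-b}) be replaced by $r_\Phi$ at the price of a bounded term?} For the relative entropy itself this is impossible, since the identity channel on a qubit has radius $1/2$. For the Holevo quantity we show that
\begin{equation}\label{main-b}
\chi(\Phi(\mu))\leq r_\Phi\,(\chi(\mu)+1),
\end{equation}
where the constant $1$ is optimal. For large $\chi(\mu)$ this improves (\ref{HT-b}) by a factor of up to two. For commuting input states we find the optimal additive term at each value of the radius (Proposition \ref{main}). We then sharpen both bounds in (\ref{Sh-b}) and show that the input dimension or the input energy can be used in the second of them (Corollary \ref{cor}, Propositions \ref{cap} and \ref{cap-e}). In the last section the classical label of the ensemble is replaced by a quantum system (Proposition \ref{qmi}).

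Nonlinear data processing inequalities for classical additive noise channels are studied in \cite{CPW}, and contraction coefficients with a quantum reference system in \cite{HGNW}. One can also estimate the output information by comparing $\Phi$ with a constant channel and applying a continuity bound \cite{Sh-in,BLT,BCKLZ}. This gives a logarithm of a dimension, or a function of an energy bound, where (\ref{main-b}) has the possibly much smaller quantity $\chi(\mu)$.

\medskip

All Hilbert spaces are separable and all logarithms are natural. We write $\St(\Hs)$ for the set of states on $\Hs$, $H(\rho)$ for the von Neumann entropy, $\Phi^*$ for the dual of a channel, and $[X]_\pm\geq0$ for the positive and negative parts of a Hermitian operator. Put $\eta(x)=-x\log x$ and $h_2(x)=\eta(x)+\eta(1-x)$. A \emph{generalized ensemble} is a Borel probability measure $\mu$ on $\St(\Hs)$. Its Holevo quantity is $\int H(\rho\|\bar\rho)\mu(d\rho)$, where $\bar\rho$ is the barycenter of $\mu$. We will often use that
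\begin{equation}\label{elem}
\Tr NX\leq c\,\Tr[X]_+\quad\textrm{if}\quad 0\leq N\leq cI.
\end{equation}

As in \cite{HT,BLT}, trace norm estimates will be converted into entropic ones by Frenkel's formula \cite{Fr}. For states $\rho,\tau$ on a finite-dimensional space with $\mathrm{supp}\,\rho\subseteq\mathrm{supp}\,\tau$ it reads
\begin{equation}\label{Fr}
H(\rho\|\tau)=\int_1^\infty f_+(\gamma)\frac{d\gamma}{\gamma}+\int_0^1f_-(\gamma)\frac{d\gamma}{\gamma},
\qquad f_\pm(\gamma)\doteq\Tr[\rho-\gamma\tau]_\pm .
\end{equation}
The functions $f_\pm$ are continuous and convex on $[0,\infty)$, $f_+$ is nonincreasing, $f_+(0)=1$, and $f_+(\gamma)-f_-(\gamma)=1-\gamma$.

We also need two layer cake formulae, due to Liu, Hirche and Cheng \cite[Proposition 4.1]{LHC} and to Cheng and Liu \cite[Theorem B.1]{CL}. Let $V,T$ be faithful states on a finite-dimensional space, $M_\gamma$ the projector onto the support of $[V-\gamma T]_+$, and $\theta$ the indicator function of the interval $(0,1)$. Then
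\begin{gather}
\log V-\log T=\int_0^\infty(M_\gamma-\theta(\gamma)I)\frac{d\gamma}{\gamma},\label{LC1}\\
\int_0^\infty M_\gamma\,d\gamma=L_T(V),\qquad L_T(X)\doteq\frac{d}{du}\log(T+uX)\Big|_{u=0}.\label{LC2}
\end{gather}
The map $L_T$ is linear, $\Tr YL_T(X)=\Tr XL_T(Y)$, and $L_T(T)=I$.

\section{Estimates for the output Holevo quantity}

Our main result is the following

\begin{proposition}\label{main}
Let $\Phi:A\to B$ be a quantum channel, $r\in[r_\Phi,1]$, and $\mu$ a generalized input ensemble with $\chi(\mu)<+\infty$. Then
\begin{equation}\label{A}
\chi(\Phi(\mu))\leq r\chi(\mu)+\min\{r,h_2(r)\}.
\end{equation}
If the states in the support of $\mu$ commute with each other, then
\begin{equation}\label{B}
\chi(\Phi(\mu))\leq r\chi(\mu)+\eta(1-r).
\end{equation}

For every $r\in(0,1)$ there are finite-dimensional channels $\Phi_d$ with $r_{\Phi_d}\leq r$ and ensembles $\mu_d$ of commuting states such that, as $d\to\infty$,
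$$
\chi(\mu_d)\to+\infty\quad\textrm{and}\quad\chi(\Phi_d(\mu_d))-r\chi(\mu_d)\to\eta(1-r).
$$
\end{proposition}

\begin{remark}
By the last assertion, the factor $r$ cannot be decreased, whatever function of $r$ is added. The ratio of $\eta(1-r)$ to $\min\{r,h_2(r)\}$ tends to $1$ both as $r\to0$ and as $r\to1$. In particular, the constant $1$ in (\ref{main-b}) is optimal. The output states in (\ref{B}) need not commute. We do not know whether (\ref{B}) holds for noncommuting input states.
\end{remark}

We prove (\ref{A}) and (\ref{B}) for finite ensembles in finite dimensions in Section \ref{s-fin}, and in general in Section \ref{s-gen}. The last assertion is proved in Example \ref{ex1}.

\subsection{Finite ensembles in finite dimensions}\label{s-fin}

For $r=1$ both inequalities state the monotonicity of $\chi$, and their right hand sides are continuous in $r$. So it suffices to consider $r_\Phi<r<1$. Then there is a state $\sigma$ such that
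\begin{equation}\label{ball}
\tfrac12\|\Phi(\xi)-\sigma\|_1\leq r\quad\textrm{for all }\xi\in\St(\Hs_A).
\end{equation}
Mixing $\sigma$ and all outputs of $\Phi$ with the same small amount of $I/d_B$ preserves (\ref{ball}). By continuity we may therefore assume that all outputs are faithful.

Let $\rho,\tau$ be input states with $\mathrm{supp}\,\rho\subseteq\mathrm{supp}\,\tau$. Put $V=\Phi(\rho)$ and $T=\Phi(\tau)$, let $f_\pm$ and $M_\gamma$ be as in Section 1, and define
$$
N_\gamma=\Phi^*(M_\gamma),\qquad x_\gamma=\Tr N_\gamma\rho,\qquad t_\gamma=\Tr N_\gamma\tau,\qquad s_\gamma=\Tr M_\gamma\sigma .
$$
By (\ref{ball}),
\begin{equation}\label{N}
\max\{s_\gamma-r,0\}\,I\leq N_\gamma\leq\min\{s_\gamma+r,1\}\,I .
\end{equation}
The function $y(\gamma)\doteq\Tr[V-\gamma T]_+=x_\gamma-\gamma t_\gamma$ is convex and Lipschitz, equals $1$ at $\gamma=0$, and vanishes for large $\gamma$. Since $y(\gamma')\geq x_\gamma-\gamma't_\gamma$ for all $\gamma'$, we have
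\begin{equation}\label{y}
y'(\gamma)=-t_\gamma\ \textrm{ almost everywhere},\qquad \int_a^\infty t_\gamma\,d\gamma=y(a),\quad a\geq0 .
\end{equation}

We will bound $H(V\|T)$ up to a correction involving the quantity
$$
Q=Q(\rho,\tau)\doteq\int_0^\infty s_\gamma\,d\gamma=\Tr\sigma L_T(V).
$$
It can be arbitrarily large, but it is linear in $\rho$ and $Q(\tau,\tau)=1$. So for any finite ensemble\footnote{The same normalization underlies the decoder of Beigi and Tomamichel \cite{BT}.}
\begin{equation}\label{avQ}
\sum_ip_i\,Q(\rho_i,\bar\rho)=1 .
\end{equation}

\begin{lemma}\label{pair}
In the above setting,
\begin{align}
H(V\|T)&\leq rH(\rho\|\tau)+r+\tfrac12(Q-1),\label{p1}\\
H(V\|T)&\leq rH(\rho\|\tau)+h_2(r)+(1-r)(Q-1).\label{p2}
\end{align}
If $V\leq kT$, then for every input state $\xi$
\begin{equation}\label{p3}
\Tr\Phi(\xi)(\log V-\log T)\leq r\log k+\eta(1-r)+(1-r)(Q-1).
\end{equation}
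\end{lemma}

\emph{Proof of (\ref{p1}).} Write $\bar x_\gamma=1-x_\gamma$, and similarly for $t_\gamma$ and $s_\gamma$. We have
$$
\Tr[V-\gamma T]_-=\gamma\bar t_\gamma-\bar x_\gamma,\qquad
Q-1=\int_1^\infty\! s_\gamma d\gamma-\int_0^1\!\bar s_\gamma d\gamma,\qquad
\int_0^1\!\bar t_\gamma d\gamma=y(1).
$$
So Frenkel's formula for $V$ and $T$ gives $H(V\|T)-\frac12(Q-1)=J_-+J_+$, where
$$
J_-=\int_0^1\Big(\frac{\bar t_\gamma}{2}-\frac{\bar x_\gamma}{\gamma}+\frac{\bar s_\gamma}{2}\Big)d\gamma,\qquad
J_+=\frac{y(1)}{2}+\int_1^\infty\Big(\frac{y(\gamma)}{\gamma}-\frac{s_\gamma}{2}\Big)d\gamma .
$$
By (\ref{Fr}) it suffices to show that
\begin{equation}\label{J}
J_-\leq r\int_0^1f_-(\gamma)\frac{d\gamma}{\gamma}+\frac r2,\qquad
J_+\leq r\int_1^\infty f_+(\gamma)\frac{d\gamma}{\gamma}+\frac r2 .
\end{equation}

Let $0<\gamma<1$, $c=\max\{\bar s_\gamma-r,0\}$ and $K=I-N_\gamma-cI$. By (\ref{N}), $0\leq K\leq2rI$. By (\ref{elem}), the integrand of $J_-$ satisfies
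$$
\frac1\gamma\Tr K\Big(\frac\gamma2\tau-\rho\Big)+c\Big(\frac12-\frac1\gamma\Big)+\frac{\bar s_\gamma}{2}
\leq\frac{2r}{\gamma}f_-\Big(\frac\gamma2\Big)+\frac{\bar s_\gamma-c}{2}
\leq\frac r\gamma f_-(\gamma)+\frac r2 .
$$
The last step uses the convexity of $f_-$ and $f_-(0)=0$. This proves the first inequality in (\ref{J}).

To prove the second one, put
\begin{equation}\label{db}
\delta(\gamma)=1+\log\gamma-\frac\gamma2,\qquad\beta(\gamma)=\gamma-2\delta(\gamma)=2(\gamma-1-\log\gamma),
\end{equation}
and let $\gamma_0$ be the unique zero of $\delta$ in $(2,\infty)$. On $[1,\gamma_0]$ the function $\beta$ increases from $0$ to $\gamma_0$. Since $\delta(1)=1/2$, it follows from (\ref{y}) that
$$
\frac{y(1)}{2}=-\int_1^{\gamma_0}(\delta y)'\,d\gamma=\int_1^{\gamma_0}\Big(\delta(\gamma)t_\gamma+\frac{y(\gamma)}{2}-\frac{y(\gamma)}{\gamma}\Big)d\gamma .
$$
Hence
$$
J_+=\frac12\int_1^{\gamma_0}\big(x_\gamma-\beta(\gamma)t_\gamma-s_\gamma\big)d\gamma
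+\int_{\gamma_0}^\infty\Big(\frac{x_\gamma-\gamma t_\gamma}{\gamma}-\frac{s_\gamma}{2}\Big)d\gamma .
$$
For any $b\geq0$, relations (\ref{elem}) and (\ref{N}) give
$$
x_\gamma-bt_\gamma\leq(s_\gamma+r)f_+(b)\leq s_\gamma+rf_+(b).
$$
Take $b=\beta(\gamma)$ in the first integral and $b=\gamma$ in the second. Since $\gamma_0>2$, we obtain
$$
J_+\leq\frac r2\int_1^{\gamma_0}f_+(\beta(\gamma))\,d\gamma+r\int_{\gamma_0}^\infty f_+(\gamma)\frac{d\gamma}{\gamma}.
$$
The second inequality in (\ref{J}) now follows from Lemma \ref{scalar} below.

\smallskip

\emph{Proof of (\ref{p3}).} Let $q=1-r$ and $u_\gamma=\min\{s_\gamma,q\}$, so that $N_\gamma\leq(u_\gamma+r)I$. Since $0\leq u_\gamma\leq q$, we have
$$
\frac{u_\gamma}{\gamma}=qu_\gamma+u_\gamma\Big(\frac1\gamma-q\Big)\leq qs_\gamma+q\max\Big\{\frac1\gamma-q,\,0\Big\}.
$$
Therefore
\begin{equation}\label{u}
\int_0^\infty(u_\gamma-q\theta(\gamma))\frac{d\gamma}{\gamma}
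\leq qQ+q\int_0^{1/q}\Big(\frac{1-\theta(\gamma)}{\gamma}-q\Big)d\gamma=\eta(q)+q(Q-1).
\end{equation}
If $V\leq kT$, then $M_\gamma=0$ for $\gamma\geq k$. Thus $\Tr N_\gamma\xi\leq u_\gamma+r\theta(\gamma/k)$ for all $\gamma>0$. Inequality (\ref{p3}) follows from (\ref{LC1}), (\ref{u}) and the identity
\begin{equation}\label{shift}
\int_0^\infty(\theta(\gamma/k)-\theta(\gamma))\frac{d\gamma}{\gamma}=\log k .
\end{equation}

\emph{Proof of (\ref{p2}).} The operator $K=[N_\gamma-u_\gamma I]_+$ satisfies $K\leq rI$ and $K\leq N_\gamma\leq u_\gamma I+K$. Hence
$$
x_\gamma\leq u_\gamma+\Tr K(\rho-r\gamma\tau)+r\gamma\,\Tr K\tau\leq u_\gamma+rf_+(r\gamma)+r\gamma t_\gamma .
$$
Formula (\ref{Fr}) can be written as $\int_0^\infty(f_+(\gamma)-\theta(\gamma))\,d\gamma/\gamma=H(\rho\|\tau)-1$. Using it together with (\ref{LC1}), (\ref{y}), (\ref{u}) and (\ref{shift}) with $k=1/r$, we get
\begin{align*}
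H(V\|T)&=\int_0^\infty(x_\gamma-\theta(\gamma))\frac{d\gamma}{\gamma}\\
&\leq\eta(q)+q(Q-1)+r\big(H(\rho\|\tau)-1-\log r\big)+r ,
\end{align*}
which is (\ref{p2}). $\square$

\begin{lemma}\label{scalar}
Let $f$ be a continuous convex nonincreasing function on $[0,\gamma_0]$ with $f(0)=1$, and let $\beta$ be defined in (\ref{db}). Then
$$
\frac12\int_1^{\gamma_0}f(\beta(\gamma))\,d\gamma\leq\frac12+\int_1^{\gamma_0}f(\gamma)\frac{d\gamma}{\gamma}.
$$
\end{lemma}

\emph{Proof.} Since $\gamma_0/2=1+\log\gamma_0$, equality holds for $f\equiv1$. So we have to show that
$$
\Lambda(G)\doteq\frac12\int_1^{\gamma_0}G(\beta(\gamma))\,d\gamma-\int_1^{\gamma_0}G(\gamma)\frac{d\gamma}{\gamma}\geq0
$$
for $G=1-f$. This function is concave and nondecreasing, and $G(0)=0$. By piecewise linear interpolation, it is a uniform limit of nonnegative combinations of the functions $G_k(\gamma)=\min\{\gamma,k\}$ with $0<k\leq\gamma_0$. If $k<1$, then $G_k\geq kG_1$ with equality on $[1,\gamma_0]$, so $\Lambda(G_k)\geq k\Lambda(G_1)$.

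It remains to consider $1\leq k\leq\gamma_0$. Let $z\in[1,\gamma_0]$ solve $\beta(z)=k$. Then
\begin{align*}
\Lambda(G_k)&=\Big(\frac{z^2}{2}-z\log z-\frac12\Big)+\frac{k(\gamma_0-z)}{2}-\Big(k-1+k\log\frac{\gamma_0}{k}\Big)\\
&=\frac12+\frac{z^2}{2}-z\log z+k\log k-\frac{kz}{2}.
\end{align*}
As $k\log k-kz/2\geq-e^{z/2-1}$ for all $k>0$, we have $\Lambda(G_k)\geq\frac12-\psi(z)$, where
$$
\psi(z)=z\log z-\frac{z^2}{2}+e^{z/2-1}=z\,\varphi(\delta(z)),\qquad\varphi(v)=v-1+e^{-v}.
$$

We show that $\psi<1/2$ on $[1,\gamma_0]$. The function $\varphi$ increases on $[0,\infty)$, and $0\leq\delta(z)\leq\log2$. Since $\varphi(\log2)<1/5$, the claim holds for $z\leq5/2$. Also $\psi(\gamma_0)=0$, so we need only check the critical points of $\psi$ in $(5/2,\gamma_0)$. At such a point $v=\delta(z)$ satisfies $0<v<\delta(5/2)<2/3$, and the equation $\psi'(z)=0$ reads $z=2v/(1-e^{-v})$. The right hand side increases with $v$. From $e^{-2/3}<0.514$ we get $z<2.75$ and $\varphi(v)<0.181$. Thus $\psi(z)<0.498$. $\square$

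\medskip

\textbf{Proof of (\ref{A}).} Apply (\ref{p1}) and (\ref{p2}) with $\rho=\rho_i$ and $\tau=\bar\rho$, and average over $i$. The terms containing $Q-1$ vanish by (\ref{avQ}). $\square$

\medskip

\textbf{Proof of (\ref{B}).} Let $\{|a\rangle\}$ be a common eigenbasis of the $n$ states of $\mu$. Ensembles $\mu_w$ of at most $n$ states diagonal in this basis correspond to probability distributions $w=(w_{ia})$ via
$$
p_i=\sum_aw_{ia},\qquad p_i\rho_i=\sum_aw_{ia}|a\rangle\langle a| .
$$
The function $\Gamma(w)=\chi(\Phi(\mu_w))-r\chi(\mu_w)$ is continuous on the simplex. It suffices to prove that $\Gamma(w)\leq\eta(1-r)$ at a maximum point $w$.

Put $\lambda_a=\sum_iw_{ia}$. The function $\Gamma$ is smooth on the face of the simplex containing $w$ in its relative interior. Up to a common additive constant, its partial derivatives with respect to the nonzero coordinates are
$$
c_{ia}=\Tr\Phi(|a\rangle\langle a|)\big(\log\Phi(\rho_i)-\log\Phi(\bar\rho)\big)-r\log\frac{w_{ia}}{p_i\lambda_a}.
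$$
At the maximum all these numbers coincide. Since $\sum_{i,a} w_{ia}c_{ia}=\Gamma(w)$, each of them equals $\Gamma(w)$. We are thus free to evaluate $\Gamma(w)$ at any pair $(i,a)$ with $w_{ia}>0$.

By (\ref{avQ}) there is an index $i$ with $p_i>0$ and $Q(\rho_i,\bar\rho)\leq1$. Among the indices $a$ with $w_{ia}>0$, choose one for which $k=w_{ia}/(p_i\lambda_a)$ is largest. Then $\rho_i\leq k\bar\rho$, and hence $\Phi(\rho_i)\leq k\Phi(\bar\rho)$. Inequality (\ref{p3}) with $\xi=|a\rangle\langle a|$ gives $\Gamma(w)=c_{ia}\leq\eta(1-r)$. $\square$

\subsection{Generalized ensembles}\label{s-gen}

Let the dimensions now be arbitrary. As before we may assume (\ref{ball}). For $X=A,B$ fix an orthonormal basis of $\Hs_X$, let $P_n$ be the projector onto the span of its first $n$ vectors, and define the channel
$$
\Pi^X_n(\rho)=P_n\rho P_n+[\Tr(I-P_n)\rho]\,|1\rangle\langle1| .
$$
In the commuting case we take a common eigenbasis of the input states as the basis of $\Hs_A$.

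Let $\mu$ be a finite ensemble. The restriction of $\Pi_n^B\circ\Phi$ to the states on $P_n\Hs_A$ is a finite-dimensional channel. It satisfies (\ref{ball}) with the center $\Pi_n^B(\sigma)$. Apply the result of Section \ref{s-fin} to this channel and to the ensemble $\Pi_n^A(\mu)$, whose Holevo quantity is at most $\chi(\mu)$. Since $\Pi_n^B\circ\Phi\circ\Pi_n^A(\rho)\to\Phi(\rho)$ for every $\rho$, lower semicontinuity of the relative entropy gives (\ref{A}), respectively (\ref{B}), for $\mu$.

Let $\mu$ be arbitrary. Take a refining sequence of finite partitions of $\St(\Hs_A)$ that generates the Borel $\sigma$-algebra. Let $\rho^{(n)}$ be the conditional expectation of the identity map with respect to the $n$-th partition, and let $\mu_n$ be its distribution. Then $\mu_n$ is a finite ensemble with the same barycenter as $\mu$, and its states commute if those of $\mu$ do. Jensen's inequality gives $\chi(\mu_n)\leq\chi(\mu)$. By martingale convergence, $\rho^{(n)}\to\rho$ in trace norm for $\mu$-almost all $\rho$. Lower semicontinuity and Fatou's lemma now give $\chi(\Phi(\mu))\leq\liminf_n\chi(\Phi(\mu_n))$. This completes the proof of (\ref{A}) and (\ref{B}). $\square$

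\medskip

Applying (\ref{B}) to the channel $\xi\mapsto\sum_i\langle i|\xi|i\rangle\rho_i$ and the ensemble $\{p_i,|i\rangle\langle i|\}$, we obtain

\begin{corollary}\label{cor}
Let $\{p_i,\rho_i\}$ be an ensemble with $S(\{p_i\})<+\infty$, and let $\varepsilon_{\rm m}=\frac12\inf_\sigma\sup_i\|\rho_i-\sigma\|_1$. Then
$$
\chi(\{p_i,\rho_i\})\leq\varepsilon_{\rm m}S(\{p_i\})+\eta(1-\varepsilon_{\rm m}).
$$
\end{corollary}

The last term is at most $\varepsilon_{\rm m}$, whereas the term $g(\varepsilon_{\rm m})$ in (\ref{Sh-b}) is of order $\varepsilon_{\rm m}\log(1/\varepsilon_{\rm m})$ for small $\varepsilon_{\rm m}$.

\subsection{Examples}

\begin{example}\label{ex1}
Let $0<j<d$ be integers, $r=j/d$, $\Hs_A=\mathbb{C}^d$ and $\Hs_B=\mathbb{C}^d\oplus\mathbb{C}^d$. Let $P_a$ be the projector onto the span of $|a+1\rangle,\dots,|a+d-j\rangle$, with addition modulo $d$. Consider the channel
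$$
\Phi(\rho)=\sum_{a=1}^d\langle a|\rho|a\rangle\,\big(r|a\rangle\langle a|\oplus d^{-1}P_a\big).
$$
All its outputs are within distance $r$ of the state $0\oplus d^{-1}I$. For the ensemble $\mu=\{1/d,|a\rangle\langle a|\}$ the average output is $rd^{-1}I\oplus(1-r)d^{-1}I$. Hence
$$
\chi(\mu)=\log d,\qquad\chi(\Phi(\mu))=r\log d+\eta(1-r),
$$
and equality holds in (\ref{B}). If $r\leq1/2$, then $\upsilon_\Phi=2r$, so (\ref{HT-b}) gives only $2r\log d$.

For arbitrary $r\in(0,1)$ take $j=\lfloor rd\rfloor$. Since $(r-j/d)\log d\to0$, this proves the last assertion of Proposition \ref{main}.
\end{example}

For classical channels (\ref{B}) has a short explanation. Suppose that
\begin{equation}\label{dec}
\Phi=r\Phi_1+(1-r)\Phi_0,\qquad(1-r)\Phi_0(\rho)\leq\sigma\ \textrm{ for all states }\rho,
\end{equation}
where $\Phi_0,\Phi_1$ are channels, $\sigma$ is a state and $r<1$. Then $\chi(\Phi_0(\mu))\leq-\log(1-r)$, and (\ref{B}) follows by convexity. A classical channel satisfying (\ref{ball}) has such a decomposition, obtained by taking mass $1-r$ from the pointwise minimum of each transition distribution and $\sigma$. The next example shows that this argument is not available for quantum channels.

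\begin{example}
Let $U_1,\dots,U_n$, $n\geq2$, be anticommuting Hermitian unitary matrices. Let $\Phi$ be the measurement channel with the $2n$ effects $W_{j,\pm}=(I\pm U_j)/(2n)$. Since $\sum_j(\Tr U_j\rho)^2\leq1$, every output is within distance $1/(2\sqrt n)$ of the uniform distribution. So $r_\Phi\leq1/(2\sqrt n)$.

Assume (\ref{dec}). For each outcome $b$ put $K_b=(1-r)\Phi_0^*(|b\rangle\langle b|)$. Then $0\leq K_b\leq W_b$, so $K_b$ has rank at most $d_A/2$, where $d_A=\dim\Hs_A$. Also $K_b\leq\langle b|\sigma|b\rangle I$. Thus $(1-r)d_A=\sum_b\Tr K_b\leq d_A/2$. So (\ref{dec}) requires $r\geq1/2$, although $r_\Phi$ is arbitrarily small.
\end{example}

\section{Upper bounds for the Holevo capacity}

\subsection{Finite-dimensional channels}

The Holevo capacity is $C_\chi(\Phi)=\sup_\mu\chi(\Phi(\mu))$. In finite dimensions it suffices to take finite ensembles. By (\ref{main-b}),
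$$
C_\chi(\Phi\circ\Psi)\leq r_\Phi\,(C_\chi(\Psi)+1)
$$
for any channel $\Psi$ into $A$. When the input information is estimated by a dimension, the optimal additive term is available without any commutativity assumption.

\begin{proposition}\label{cap}
Let $\Phi:A\to B$ be a channel between systems of finite dimensions $d_A$ and $d_B$, let $d=\min\{d_A,d_B\}$, and let $r\in[r_\Phi,1]$. Then
\begin{equation}\label{cap-b}
C_\chi(\Phi)\leq r\log d+\eta(1-r).
\end{equation}
For each $d\geq2$ and each $r\in\{1/d,\dots,(d-1)/d\}$, equality holds for some channel with $d_A=d$ and $r_\Phi\leq r$.
\end{proposition}

\emph{Proof.} We may work in the setting of Section \ref{s-fin}. Given a finite ensemble, let $k_i$ be the least number with $\Phi(\rho_i)\leq k_i\Phi(\bar\rho)$. If $X,Y\geq0$ and $\mathrm{supp}\,X\subseteq\mathrm{supp}\,Y$, then $X\leq(\Tr XY^{-1})\,Y$, the inverse being taken on the support. So
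$$
k_i\leq\Tr\rho_i\bar\rho^{-1}\quad\textrm{and}\quad k_i\leq\Tr\Phi(\rho_i)\Phi(\bar\rho)^{-1}.
$$
Consequently $\sum_ip_ik_i\leq d$. Inequality (\ref{p3}) with $\xi=\rho=\rho_i$ and $\tau=\bar\rho$, identity (\ref{avQ}) and concavity of the logarithm give
$$
\chi(\Phi(\mu))\leq r\sum_ip_i\log k_i+\eta(1-r)\leq r\log d+\eta(1-r).
$$
The equality cases are provided by Example \ref{ex1}. $\square$

\medskip

Bound (\ref{cap-b}) is also exact for the identity channel, where $r_\Phi=1-1/d$. It improves the second bound in (\ref{Sh-b}) for every nonconstant channel. The estimates in \cite{Sh-in} that depend on the input dimension use the Bures distance between channels. The Bures distance from $\Phi$ to a constant channel is never less than $r_\Phi$.

\subsection{Infinite-dimensional channels with energy constraints}

Let $H_A\geq0$ be the input Hamiltonian. Denote by $C_\chi(\Phi,H_A,E)$ the supremum of $\chi(\Phi(\mu))$ over the ensembles with $\Tr H_A\bar\rho\leq E$, and put $F_{H_A}(E)=\sup\{H(\rho):\Tr H_A\rho\leq E\}$.

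\begin{proposition}\label{cap-e}
If $F_{H_A}(E)$ is finite, then for any channel $\Phi:A\to B$ and any $r\in[r_\Phi,1]$
$$
C_\chi(\Phi,H_A,E)\leq rF_{H_A}(E)+\min\{r,h_2(r)\}.
$$
\end{proposition}

\emph{Proof.} Combine (\ref{A}) with $\chi(\mu)\leq H(\bar\rho)\leq F_{H_A}(E)$. $\square$

\medskip

In contrast to the corresponding bound in \cite{Sh}, no assumption is made about the energy of the outputs or of the reference state.

\begin{example}
Let $A=B$ be a multi-mode oscillator and $\Phi(\rho)=(1-p)\rho+p\sigma$, where $\sigma$ has finite energy. The lower bound from \cite[Section 3.2]{Sh} and Proposition \ref{cap-e} with $r=1-p$ give
$$
(1-p)F_{H_A}(E)-h_2(p)\leq C_\chi(\Phi,H_A,E)\leq(1-p)F_{H_A}(E)+h_2(p).
$$
So for this channel the error of Proposition \ref{cap-e} is at most $2h_2(p)$ at all energies. For the general metric bound in \cite{Sh}, the error estimate obtained there is $o(F_{H_A}(E))$ as $E\to\infty$.
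\end{example}

\section{Upper bound for the output mutual information}

The mutual information of a state $\rho$ of a system $AR$ is $I(A\!:\!R)_\rho=H(\rho\|\rho_A\otimes\rho_R)$. For classical $R$ it is a Holevo quantity. For quantum $R$ we use the stabilized radius
$$
\hat r_\Phi\doteq\tfrac12\inf_{\sigma\in\St(\Hs_B)}\|\Phi-\Psi_\sigma\|_\diamond,\qquad\Psi_\sigma(X)=(\Tr X)\,\sigma .
$$

\begin{proposition}\label{qmi}
For any channel $\Phi:A\to B$, any system $R$, and any state $\rho$ of $AR$ with finite mutual information,
\begin{equation}\label{qmi-b}
I(B\!:\!R)_{\Phi\otimes\id_R(\rho)}\leq\hat r_\Phi\,\big(I(A\!:\!R)_\rho+4\big).
\end{equation}
\end{proposition}

\begin{remark}
The channels of Example \ref{ex1} satisfy $\hat r_\Phi\leq r$. So the coefficient of $I(A\!:\!R)_\rho$ in (\ref{qmi-b}) is optimal, and $4$ cannot be replaced by a number less than $1$. We do not know the best constant.
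\end{remark}

\emph{Proof.} Take $r>\hat r_\Phi$ and a state $\sigma$ with $\frac12\|\Phi-\Psi_\sigma\|_\diamond\leq r$. Applying the truncations of Section \ref{s-gen} to $A$, $B$ and $R$, we may assume that all systems are finite-dimensional. By continuity we may also assume that $\rho$ and all outputs of $\Phi$ are faithful.

Let $\tau=\rho_A\otimes\rho_R$. Define $V$, $T$, $M_\gamma$, $N_\gamma$, $x_\gamma$, $t_\gamma$, $y$ and $f_+$ as in Section \ref{s-fin}, with $\Phi\otimes\id_R$ in place of $\Phi$. Put $Z_\gamma=(\Psi_\sigma\otimes\id_R)^*(M_\gamma)$. Then
$$
0\leq N_\gamma\leq Z_\gamma+rI,\qquad s_\gamma\doteq\Tr M_\gamma(\sigma\otimes\rho_R)=\Tr Z_\gamma\rho=\Tr Z_\gamma\tau .
$$
With $\omega=\Phi(\rho_A)$ we have $T=\omega\otimes\rho_R$, and hence $L_T(\sigma\otimes\rho_R)=L_\omega(\sigma)\otimes I$. By (\ref{LC2}),
\begin{equation}\label{s1}
\int_0^\infty s_\gamma\,d\gamma=\Tr VL_T(\sigma\otimes\rho_R)=\Tr\omega L_\omega(\sigma)=1 .
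\end{equation}

We estimate the integral $H(V\|T)=\int_0^\infty(x_\gamma-\theta(\gamma))\,d\gamma/\gamma$ separately on $(0,6)$ and on $(6,\infty)$. Since $x_\gamma\leq\min\{s_\gamma+r,1\}$, the integrand is at most $s_\gamma+r-1$ for $\gamma<1$, and at most $s_\gamma+r/\gamma$ for $\gamma\geq1$. Hence
\begin{equation}\label{low}
\int_0^6(x_\gamma-\theta(\gamma))\frac{d\gamma}{\gamma}\leq\int_0^6s_\gamma\,d\gamma-1+r(1+\log6).
\end{equation}

Let $\gamma\geq6$. Put $G=(Z_\gamma+rI)^{1/2}$ and $K=G^{-1}N_\gamma G^{-1}$. Then $0\leq K\leq I$ and $(G-\sqrt rI)^2\leq Z_\gamma$. For $\xi=\rho$ and for $\xi=\tau$, the triangle inequality for the Hilbert--Schmidt norm gives
$$
\Big|\sqrt{\Tr N_\gamma\xi}-\sqrt{r\,\Tr K\xi}\,\Big|\leq\big\|K^{1/2}(G-\sqrt rI)\xi^{1/2}\big\|_2\leq\sqrt{s_\gamma}.
$$
Use $(u+v)^2\leq u^2/(1-\lambda)+v^2/\lambda$, with $\lambda=2/\gamma$ for $\xi=\rho$ and with $\lambda=1/2$ for $\xi=\tau$. This gives
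$$
\frac{x_\gamma}{\gamma}\leq\frac{r\,\Tr K\rho}{\gamma-2}+\frac{s_\gamma}{2},\qquad r\,\Tr K\tau\leq2(t_\gamma+s_\gamma).
$$
By (\ref{elem}), $\Tr K\rho\leq f_+(b)+b\,\Tr K\tau$ for $b=(\gamma-2)/4$. Combining these three inequalities, we obtain
$$
\frac{x_\gamma}{\gamma}\leq\frac{r}{\gamma-2}\,f_+\Big(\frac{\gamma-2}{4}\Big)+\frac{t_\gamma}{2}+s_\gamma .
$$

The integral of the first term over $(6,\infty)$ equals $r\int_1^\infty f_+(b)\,db/b$, which is at most $rH(\rho\|\tau)$ by (\ref{Fr}). Both $V$ and $T$ are within distance $r$ of $\sigma\otimes\rho_R$, so (\ref{y}) gives
$$
\int_6^\infty t_\gamma\,d\gamma=y(6)\leq y(1)=\tfrac12\|V-T\|_1\leq2r .
$$
Adding (\ref{low}) and using (\ref{s1}), we arrive at
$$
H(V\|T)\leq r\big(H(\rho\|\tau)+2+\log6\big).
$$
Since $2+\log6<4$, letting $r\to\hat r_\Phi$ proves (\ref{qmi-b}). $\square$

\medskip

The last example shows that $\hat r_\Phi$ cannot be replaced by $r_\Phi$ in (\ref{qmi-b}), whatever constant stands in place of $4$.

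\begin{example}
The Werner--Holevo channel $\Phi(\rho)=(I-\rho^{\top})/(d-1)$ on $\mathbb{C}^d$ \cite{WH} has all its outputs within distance $1/d$ of $I/d$. Acting on one half of a maximally entangled state, it produces the normalized projector onto the antisymmetric subspace. So $I(B\!:\!R)=\log\frac{2d}{d-1}>\log2$, while for every fixed $c>0$
$$
r_\Phi\,(I(A\!:\!R)+c)\leq\frac{2\log d+c}{d}\to0\quad\textrm{as }d\to\infty .
$$
\end{example}

\begin{thebibliography}{99}

\bibitem{Aud} K.M.R. Audenaert, ``Quantum skew divergence'', J. Math. Phys. 55, 112202 (2014).

\bibitem{BT} S. Beigi, M. Tomamichel, ``Lower bounds on error exponents via a new quantum decoder'', IEEE Trans. Inf. Theory 70 (2024).

\bibitem{BCKLZ} M. Berta, P. Costa Rico, G. Kossmann, L. Lami, J.A. Zeiss, ``Sharp continuity of quantum conditional entropy'', arXiv:2607.24687.

\bibitem{BLT} M. Berta, L. Lami, M. Tomamichel, ``Continuity of entropies via integral representations'', arXiv:2408.15226.

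\bibitem{CPW} F.P. Calmon, Y. Polyanskiy, Y. Wu, ``Strong data processing inequalities for input constrained additive noise channels'', arXiv:1512.06429.

\bibitem{CL} H.-C. Cheng, P.-C. Liu, ``Error exponents for quantum packing problems via an operator layer cake theorem'', arXiv:2507.06232.

\bibitem{CIR} J.E. Cohen, Y. Iwasa, Gh. Rautu, M.B. Ruskai, E. Seneta, Gh. Zbaganu, ``Relative entropy under mappings by stochastic matrices'', Linear Algebra Appl. 179, 211--235 (1993).

\bibitem{Fr} P.E. Frenkel, ``Integral formula for quantum relative entropy implies data processing inequality'', Quantum 7, 1102 (2023).

\bibitem{HGNW} C. Hirche, I. George, T. Nuradha, M.M. Wilde, ``Conditional contraction coefficients and their applications to quantum networks'', arXiv:2608.27171.

\bibitem{HT} C. Hirche, M. Tomamichel, ``Quantum R\'enyi and $f$-divergences from integral representations'', Commun. Math. Phys. 405, 208 (2024).

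\bibitem{LHC} P.-C. Liu, C. Hirche, H.-C. Cheng, ``Layer cake representations for quantum divergences'', arXiv:2507.07065.

\bibitem{Sh} M.E. Shirokov, ``Upper bounds for the Holevo quantity and their use'', Problems Inform. Transmission 55:3, 201--217 (2019); arXiv:1703.05671.

\bibitem{Sh-in} M.E. Shirokov, ``Uniform continuity bounds for information characteristics of quantum channels depending on input dimension and on input energy'', arXiv:1610.08870.

\bibitem{Sh25} M.E. Shirokov, ``Upper bounds on the Holevo quantity arising from the fundamental entropic inequality'', arXiv:2506.05335.

\bibitem{WH} R.F. Werner, A.S. Holevo, ``Counterexample to an additivity conjecture for output purity of quantum channels'', J. Math. Phys. 43, 4353--4357 (2002).

\end{thebibliography}

\end{document}
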